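# Exact Data Market Design through Regret Repair

Claude

*Autonomous unpublished manuscript*

**Abstract.** A data market sells signals to buyers who then act on them and compete. Deep learning finds designs for these markets that have small expected *ex post* regret. Ravindranath et al. (2023) ask how small this regret needs to be, and whether such a design is near an exactly incentive compatible one. We answer both questions for convex type spaces with smooth densities, allowing multi-dimensional correlated types, externalities, and double deviations. Under a nondegeneracy condition, we turn a low-regret mechanism into an exactly *ex post* incentive compatible and individually rational one, within $\eta$ of it in design and losing at most $\eta$ in revenue per buyer. With $n\le1/\eta$ buyers, the expected regret that can be tolerated is $\eta^{\Theta(\min\{n,\log(1/\eta)\})}$, while worst-case regret of order $\eta^3/n$ suffices. We also obtain a power law for degenerate markets, including zero-sum competition. Lastly, we show that posted menus approach the optimal Bayesian revenue in large markets with private values and private beliefs.

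## 1 Introduction

Lenders, advertisers, and retailers pay for signals about the customers they compete for. The design of these markets differs from auction design in two ways. A buyer controls what he does with a signal, so he can misreport his type and then disobey the seller's recommendation. Moreover, a signal sold to one buyer changes the payoffs of his rivals, so the seller cannot drop a buyer without disturbing the incentives of the others.

For binary states and actions, Bergemann et al. (2018) characterize the optimal design for one buyer with a private belief. Bonatti et al. (2022) do so for competing buyers with a common prior. Ravindranath et al. (2023) reach richer settings by training neural networks, but their multi-buyer designs are only approximately incentive compatible (IC). They leave open how much regret is acceptable, whether a low-regret design is close to an exact one, and whether transformations from approximate to exact IC extend to *ex post* constraints and to buyers who have both types and actions.

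### 1.1 Contributions

An *$\eta$-repair* of a mechanism is an exactly *ex post* IC and individually rational (IR) mechanism whose signals differ with probability at most $\eta$, and which collects at most $\eta$ less from each buyer.

Our first result determines how much regret can be repaired (Theorems 5 and 6). It applies to *flexible* markets, in which the seller can adjust each buyer's marginal payoffs independently while keeping obedience strict. These include the model of Ravindranath et al. whenever competition is not zero-sum and values and beliefs are bounded away from zero. With the other parameters fixed and $2\le n\le 1/\eta$, the tolerable expected regret is
$$\eta^{\Theta(\min\{n,\ \log(1/\eta)\})}.$$
Worst-case regret of order $\eta^3/n$ is always repairable. Thus expected regret, which is what training minimizes, is a superpolynomially weaker guarantee than worst-case regret.

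A second result removes flexibility. In any finite downstream game with a strictly obedient scheme, expected regret $\varepsilon$ gives an $O(\varepsilon^c)$-repair (Theorem 7). Even without strict obedience, designs whose regret vanishes accumulate at exact mechanisms (Theorem 8).

A third result concerns Bayesian IC (BIC) designs, which are hard to train with many buyers. With independent types, every BIC design can be replaced by exactly *ex post* IC posted menus, at a loss per buyer that vanishes as $n$ grows (Theorem 9).

### 1.2 Related work

Daskalakis and Weinberg (2012), Cai et al. (2021), and Conitzer et al. (2022) transform approximately BIC mechanisms into BIC ones. The last of these also accepts small expected *ex post* regret as input, for uniform discrete types, but its output is BIC. These methods assume independent types and no hidden actions. They treat each buyer separately while preserving the distribution of reports that the others face, which does not protect *ex post* incentives. Wang et al. (2024) obtain exactly strategy-proof neural auctions by adjusting the prices of learned menus, and state the reduction from expected *ex post* regret to dominant-strategy IC as open. We know of no earlier *ex post* transformation for markets with externalities and hidden actions.

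We borrow several ideas. The description of IC by convex utility functions is due to Rochet (1987), and the principle that approximate subgradients are near exact ones to Brøndsted and Rockafellar (1965). Nissim et al. (2012) absorb small violations by mixing in a mechanism with strict incentives. Our mixing weight is a smooth upper bound in the sense of Nissim et al. (2007). Lemma 11 is a form of the Ehrenpreis–Malgrange theory of differential systems, which we derive from Hörmander (1990). Theorem 9 uses the fact that few agents can be influential (Al-Najjar and Smorodinsky, 2000); see Hashimoto (2018) for *ex post* IC approximations in large allocation markets.

## 2 Preliminaries

There are $n$ buyers, a finite state space $\Omega$, and finite action sets $\mathcal A_i$. A *signaling scheme* $q\in Q=\triangle(\prod_i\mathcal A_i)^\Omega$ privately recommends an action to each buyer. Let $\|q-q'\|$ be the total variation distance, maximized over states.

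Buyer $i$'s type $z_i$ lies in a compact convex set $T_i\subset\mathbb R^{d_i}$ with nonempty interior, where $1\le d_i\le d$. The profile $z\in T=\prod_iT_i$ has distribution $\mathcal P$, possibly correlated. If buyer $i$ applies a deviation $\delta:\mathcal A_i\to\mathcal A_i$ and the others obey, his payoff is
$$V_i(z_i,q,\delta)=\sum_{\omega,a}q(a\mid\omega)\,u_i(\delta(a_i),a_{-i},\omega,z_i).$$
Here the belief-weighted payoff $u_i$ is affine in $z_i$, and $|V_i|\le1$. We omit $\delta$ when it is the identity. Opting out yields $o_i(z_i)$, a maximum of affine functions with values in $[-1,1]$. We write $V_i(z_i,q,\bot)=o_i(z_i)$.

Let $Y_i(q)$ be the gradient of $V_i(\cdot,q)$, and let $Y=(Y_1,\dots,Y_n)$. In the norm $|y|_i=\max_{w,w'\in T_i}y\cdot(w-w')$, we have $|Y_i(q)|_i\le2$.

The *matching-payoff market* of Ravindranath et al. has $m\ge2$ states, $\mathcal A_i=\Omega$, competition intensity $\alpha\ge0$, and $\bar\alpha=\alpha/(n-1)$. A buyer with value $v_i\le 1$ and belief $\theta_i$ has type $z_i=v_i\theta_i$, and
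$$(1+\alpha)\,u_i=z_{i\omega}\Big(\mathbf 1\{a_i=\omega\}-\bar\alpha\sum_{j\ne i}\mathbf 1\{a_j=\omega\}\Big),\qquad(1+\alpha)\,o_i=\max_kz_{ik}-\alpha\|z_i\|_1 .$$
We take coordinates in the affine hull of $T_i$, so that values, beliefs, or both may be private.

### 2.1 The Repair Problem

A *mechanism* consists of Borel maps $q:T\to Q$ and $t_i:T\to[0,2]$.

**Incentive Compatibility.** Buyer $i$'s best attainable utility and the *regret* at $z$ are
$$U_i(z)=\max\Big\{o_i(z_i),\ \sup_{w\in T_i,\ \delta\ne\bot}\big[V_i(z_i,q(w,z_{-i}),\delta)-t_i(w,z_{-i})\big]\Big\},$$
$$\rho(z)=\max_i\big[U_i(z)-V_i(z_i,q(z))+t_i(z)\big]\in[0,4].$$
These functions are universally measurable. The *expected regret* is $\mathbb E\rho$, and the *worst-case regret* is $\sup\rho$.

A mechanism is *exact* if $\rho=0$ at every profile. This is *ex post* IC, including double deviations, together with *ex post* IR. We allow exact mechanisms to be Lebesgue measurable and to have real-valued payments. In matching-payoff markets, our repairs have nonnegative payments.

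An *$\eta$-repair* of $(q,t)$ is an exact mechanism $(\hat q,\hat t)$ with $\mathbb E\|\hat q-q\|\le\eta$ and $\mathbb E\hat t_i\ge\mathbb Et_i-\eta$ for every $i$.

**Regularity.** Let $z^r=(1-r)z+r\xi$, where $\xi$ is independent of $z$ and uniform on $T$.

- The distribution $\mathcal P$ is *$L$-smooth* if it has a density on $T$ that changes by a factor of at most $e^{Ls}$ when one type $z_i$ moves by a vector in $s(T_i-T_i)$.
- A mechanism is *$L$-regular* if $\mathbb E\|q(z^r)-q(z)\|\le Lnr$ for all $r\in(0,1)$.

Lipschitz networks are regular. We use regularity only for closeness in design, and never for revenue. Some condition on $\mathcal P$ is necessary, as the following example shows.

**Example 1.** Take two buyers, two equally likely states, $\alpha=1$, and values in $[1,2]$, with payoffs unnormalized. If buyer $i$ is correct with probability $x_i$, he gains $v_is_i$ over opting out, where $s_i=x_i-x_{-i}+\frac12$. Obedience forces $x_i\ge\frac12$, so $s_1,s_2\ge0$ and $s_1+s_2=1$. Any such pair is implemented obediently, for all values, by $x_i=(1+s_i)/2$.

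Let $\mathcal P$ be uniform on the segment $v_1+v_2=3$. In an exact mechanism, buyer $i$'s rent is at least $\int_1^{v_i}s_i(v,v_{-i})\,dv$. The expected rents therefore sum to at least $\frac12$, the area below the segment. Since $\mathbb E\max_iv_i=\frac74$, revenue is at most $\frac54$.

Now consider the following mechanism. If some bid is at least $\frac32$, the higher bidder gets $s_i=1$ and pays $\frac32$. Otherwise buyer $i$ gets $s_i=(\frac32-b_{-i})/(3-b_1-b_2)$ and pays $b_is_i$. On the segment, the high buyer obtains $v_i-\frac32$ from every bid, and the low buyer cannot gain. Expected regret is zero, and yet revenue is $\frac32$.

**Flexibility.** Let $\Lambda$ be the linear span of $Y(Q)-Y(Q)$. For $\kappa\in(0,1]$, a *$\kappa$-reserve* is a Borel family of schemes $q^e$, indexed by the $e\in\Lambda$ with $\max_i|e_i|_i\le\kappa$, such that for a fixed $y^0$,
$$Y(q^e)=y^0+e,\qquad V_i(w,q^e)\ge V_i(w,q^e,\delta)+\kappa\quad\text{for all }i,\ w\in T_i,\ \delta\notin\{\mathrm{id},\bot\}.$$
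Suppose that some scheme is strictly obedient for all types. Strict obedience is an open condition, so there is such a scheme in the relative interior of $Q$. Perturbing it by a right inverse of the linear part of $Y$ gives a $\kappa$-reserve for some $\kappa>0$.

The market is *$\kappa$-flexible* if it has a $\kappa$-reserve and $\Lambda=\prod_i\mathbb R^{d_i}$.

**Lemma 2.** *In a matching-payoff market, suppose that $z_{ik}\ge\gamma>0$ for all types and states. Let $\beta\in(0,1]$ be such that each $T_i-T_i$ contains every vector parallel to $T_i$ of $\ell_1$-norm at most $\beta$. Then full information is strictly obedient. If $\alpha\neq1$, the market is $\kappa$-flexible with $\kappa=\beta\gamma|1-\alpha|/(12(1+\alpha)^2)$, for every $n\ge 2$.*

All proofs are deferred to Appendix A.

## 3 Regret Repair in the Flexible Setting

### 3.1 The Transformation

Let $\Gamma_i(w,z_i,q,\delta)=V_i(w,q,\delta)-V_i(z_i,q)$, which is affine in $q$. A buyer of type $w$ can report $z_i$ or opt out. Hence, for every $\delta$, including $\bot$,
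$$U_i(w,z_{-i})-U_i(z)\ \ge\ \Gamma_i(w,z_i,q(z),\delta)+\mathbf 1\{\delta=\bot\}\,t_i(z)-\rho(z).\tag{1}$$

The first step averages over nearby profiles. For a function $F$ on $T$, let $\tilde F(z)=\mathbb E_\xi F(z^r)$. The averaged scheme is close, at every profile, to having the gradient structure that truthfulness demands, with an error controlled by the averaged regret.

**Lemma 3.** *For $r\in(0,\frac12]$, let $\Phi_i=\tilde U_i/(1-r)$, $g_i(z)=\mathbb E_\xi(\nabla_iU_i)(z^r)$, and $b=4r+8\sqrt{d\tilde\rho/r}$. For all $i,z,w,\delta$,*
$$\Phi_i(w,z_{-i})-\Phi_i(z)\ge g_i(z)\cdot(w-z_i),\qquad|g_i(z)|_i\le3,\tag{2}$$
$$|g_i(z)-Y_i(\tilde q(z))|_i\le b(z),\tag{3}$$
$$\Phi_i(w,z_{-i})-\Phi_i(z)\ge\Gamma_i(w,z_i,\tilde q(z),\delta)+\mathbf 1\{\delta=\bot\}\,\tilde t_i(z)-b(z).\tag{4}$$

The second step secretly uses a reserve scheme with probability $\psi(z)$. Its index $e$ cancels the error in (3), and its strict obedience absorbs the error in (4). The weight $\psi$ must be large where the regret is large, so it depends on the reports. We choose $e$ so that buyer $i$'s utility is exactly what it would be under a weight $\psi_i(z_{-i})$ that he cannot influence.

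**Lemma 4.** *Suppose the market has a $\kappa$-reserve, and continuous $\Phi,g,b$ satisfy (2)–(4). Let $\psi$ and $\psi_i$ be continuous with values in $(0,1]$, and let*
$$\min\{1,8b(z)/\kappa\}\le\psi(z)\le\psi_i(z_{-i})\le(1+\kappa/40)\,\psi(z).$$
*Suppose either that the market is $\kappa$-flexible, or that $\psi_i=\psi$ for all $i$ and $g(z)\in y^0+\Lambda$ for all $z$. Then there is an exact mechanism with $\|\hat q-\tilde q\|\le\psi$ and $\hat t_i\ge\tilde t_i-5\psi$ at every profile. In a matching-payoff market, $\hat t_i\ge0$.*

### 3.2 Regret Tolerance

**Theorem 5 (Repair).** *Consider a $\kappa$-flexible market and an $L$-smooth distribution. For $\eta\in(0,1)$, let*
$$N=n(2d+L),\qquad r=\frac{\kappa\eta}{250N},\qquad k=\min\Big\{n,\Big\lceil\frac{80}{\kappa}\ln\frac{15}\eta\Big\rceil\Big\}.$$
*An $L$-regular mechanism has an $\eta$-repair if either*

*(a) its worst-case regret is at most $10^{-9}(\kappa\eta)^3/(dN)$, or*

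*(b) its expected regret is at most $r^4\big(r^d/(ne^L)\big)^k$.*

A correction at one profile forces corrections at all profiles that differ from it in one report, and these force further ones. Flexibility lets the corrections shrink geometrically, so only $k$ rounds matter. Each round can multiply the probability of the affected set by a power of $n/\eta$. The next theorem shows that such a cascade can really occur.

**Theorem 6 (Lower Bound).** *Let $n\ge2$, $\eta\le3000^{-4}$, and $k=\min\{n,\lfloor\frac12\log_{3000}(1/\eta)\rfloor\}$. There is a $2^{-11}$-flexible market with $n$ buyers, whose types are independent and uniform on $[0,1]^3$, in which some $12$-regular mechanism has expected regret at most $\eta^{k/8}$ and has no $\eta$-repair.*

Fix $d\ge3$, $L\ge12$, and $\kappa\le2^{-11}$. For $2\le n\le1/\eta$ and small $\eta$, the two theorems show that the largest expected regret that guarantees an $\eta$-repair is $\eta^{\Theta(\min\{n,\log(1/\eta)\})}$.

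## 4 Regret Repair in the General Setting

When $\alpha=1$ and buyers share a type space, $\sum_iY_i(q)=0$ for every scheme. The utilities of an exact mechanism must then solve the differential system $\sum_i\nabla_iU_i=0$, and no reserve can absorb a violation. In general, the profile of gradients must lie in $y^0+\Lambda$. We therefore move the averaged utilities to an exact solution of this system, restore their convexity, and only then apply Lemma 4.

**Theorem 7.** *Fix $L$ and a market in which some scheme is strictly obedient for all types. Let $\mathcal P$ have a density that is bounded away from zero on $T$ and, extended by zero, has bounded variation. There are $C,c>0$ such that, for all $\varepsilon>0$, every $L$-regular mechanism with expected regret at most $\varepsilon$ has a $C\varepsilon^c$-repair.*

Strict obedience fails when values can be zero or beliefs can rule out a state. Convergence still holds in these cases.

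**Theorem 8.** *In any market, let $\mathcal P$ have a density that is positive almost everywhere on $T$. Every sequence of mechanisms whose expected regret tends to zero has a subsequence that converges weak-∗ in $L^\infty(T)$ to an exact mechanism. In particular, the limit superior of their revenues is at most the optimal exact revenue.*

## 5 Bayesian Designs in the Many-Buyer Setting

In the two-buyer experiments of Ravindranath et al., BIC designs earn much more than *ex post* IC designs. The repair theorem shows that this advantage disappears in large markets with types bounded away from zero, even when both values and beliefs are private.

A buyer's *interim regret* is his largest gain from a double deviation or from opting out, when he knows only his own type. It is zero in a BIC and interim IR mechanism.

**Theorem 9.** *Consider a matching-payoff market with any $\alpha\ge0$, with $\beta,\gamma$ as in Lemma 2, and with independent types drawn from an $L$-smooth distribution. Let a mechanism have expected interim regret $\varepsilon$, averaged over buyers. There is an exact mechanism in which each buyer chooses from a fixed menu of priced experiments and receives a rebate that depends only on the others' choices. Its net payments are nonnegative, and it loses at most*
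$$C\,(\varepsilon+n^{-1/2})^{1/(d+4)}$$
*in revenue per buyer, where $C$ depends only on $m,d,\alpha,\beta,\gamma,L$.*

## 6 Conclusion

We have shown that low-regret data markets are close to exact ones, in design and in revenue. For flexible markets, we have determined the regret that this requires up to a constant factor in the exponent.

There are some limitations. First, our constants are far too large to certify the regret levels reached in current experiments, and we make no claim about running time. Second, the lower bound concerns closeness in design and uses a general downstream game. A larger tolerance may be possible for revenue alone, or for matching payoffs. Third, without strict obedience we prove convergence but no rate.

## Appendix A: Omitted Proofs

### A.1 Proof of Lemma 2

Under full information, every $\delta\ne\mathrm{id}$ loses at least $\gamma/(1+\alpha)$.

For the reserve, recommend the correct action to buyer $i$ in state $k$ with probability $x_{ik}=1-\gamma/4+\Delta_{ik}$, where $|\Delta_{ik}|\le\gamma/4$. Otherwise recommend a uniformly random wrong action. Do this independently across buyers. Since $\gamma\le\frac12$, disobeying any one recommendation costs at least
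$$\frac{\gamma(1-\gamma/2)-\gamma/2}{1+\alpha}\ge\frac{\gamma}{4(1+\alpha)}\ge\kappa .$$

Let $A=(1+\bar\alpha)I-\bar\alpha J$, where $J$ is the $n\times n$ all-ones matrix. Then $Y_i$ is the restriction of $(Ax)_i/(1+\alpha)$ to the directions of $T_i$. For $\alpha\ne1$,
$$A^{-1}=\frac1{1+\bar\alpha}\Big(I+\frac{\bar\alpha J}{1-\alpha}\Big),\qquad\|A^{-1}\|_{\infty\to\infty}\le\frac{3(1+\alpha)}{|1-\alpha|}.$$
By Hahn–Banach, each $e_i$ with $|e_i|_i\le\kappa$ extends to a vector in $\mathbb R^m$ of $\ell_\infty$-norm at most $\kappa/\beta$. Take the extension of least Euclidean norm among these, and set $\Delta=(1+\alpha)A^{-1}e$. Then $|\Delta_{ik}|\le\gamma/4$, and $Y$ shifts by exactly $e$. ∎

### A.2 Proof of Lemma 3

**Lemma 10.** *Let $K\subset T_i$ be a translate of $rT_i$, with $r\in(0,1]$. Let $u$ be convex with $|\nabla u|_i\le2$ almost everywhere. Suppose that $|y(z)|_i\le2$ and $u(w)\ge u(z)+y(z)\cdot(w-z)-\rho(z)$ for all $z,w\in K$. Then, for every $h\in T_i-T_i$,*
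$$\operatorname{avg}_K|h\cdot(y-\nabla u)|\le8\sqrt{d\operatorname{avg}_K\rho\,/\,r}.$$

*Proof.* Assume $h\neq0$ and fix $\ell>0$. On a chord $\{z_0+sh\}$ of $K$, let $\phi(s)=u(z_0+sh)$. For almost every chord, $|\phi'|\le2$. If $s$ is at least $\ell$ from both ends, the hypothesis at $s\pm\ell$ and convexity give
$$|h\cdot y-\phi'(s)|\le\phi'(s+\ell)-\phi'(s-\ell)+\rho/\ell .$$
The difference of derivatives integrates to at most $8\ell$. The remaining values of $s$ have measure at most $2\ell$ and contribute at most $8\ell$. The integral over the chord is thus at most $16\ell+\ell^{-1}\int\rho\,ds$.

Chord length, measured in $s$, is a concave function on the projection of $K$ along $h$, and its maximum is at least $r$. By comparison with a cone, its mean is at least $r/d$. The average in the lemma is therefore at most $16\ell d/r+\ell^{-1}\operatorname{avg}_K\rho$. Optimizing over $\ell$ gives the claim. ∎

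We now prove Lemma 3. The function $U_i(\cdot,z_{-i})$ is a supremum of affine functions whose slopes have norm at most $2$. It is therefore convex, and $|g_i|_i\le2$.

Let $w^r=(1-r)w+r\xi_i$, so that $w^r-z_i^r=(1-r)(w-z_i)$. Averaging the gradient inequality between $z^r$ and $(w^r,z^r_{-i})$ gives (2).

For (3), fix $\xi_{-i}$. By (1) with $\delta=\mathrm{id}$, Lemma 10 applies on $K=(1-r)z_i+rT_i$ with $y=Y_i\circ q$. Average over $\xi_{-i}$ using Jensen's inequality, and then maximize over $h$.

For (4), we have $\Gamma_i(w^r,z_i^r,q,\delta)\ge(1-r)\Gamma_i(w,z_i,q,\delta)-2r$, because payoffs are affine and bounded by $1$. When $\delta=\bot$, use the affine piece of $o_i$ that is active at $w$. Now average (1) at $(w^r,z^r)$ and divide by $1-r$. Since $\tilde t_i\ge0$, this gives (4) with error $4r+2\tilde\rho$. This error is at most $b$ whenever $\tilde\rho\le16$. ∎

The proofs of (2), and of (4) with error $4r+2\tilde\rho$, apply to any $\xi$ that has a density on $T$.

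### A.3 Proof of Lemma 4

Suppressing arguments, define
$$e_i=\frac{(1-\psi)\big(g_i-Y_i(\tilde q)\big)+(\psi_i-\psi)(y_i^0-g_i)}{\psi}.$$
We have $(1-\psi)b\le\kappa\psi/8$ and $|y_i^0-g_i|_i\le5$, so $|e_i|_i\le\kappa/4$. Under either hypothesis, $e\in\Lambda$. Set
$$\hat q=(1-\psi)\tilde q+\psi q^e,\qquad W_i(z)=(1-\psi_i)\Phi_i(z)+\psi_i\,y_i^0\cdot z_i .$$
By construction, $Y_i(\hat q)=(1-\psi_i)g_i+\psi_iy_i^0$. Define the slack
$$S(w,\delta)=W_i(w,z_{-i})-W_i(z)-\Gamma_i(w,z_i,\hat q(z),\delta).$$
Since $\psi_i$ does not depend on $z_i$, inequality (2) gives $S(w,\mathrm{id})\ge0$.

For the other deviations, let $\Delta_\Phi=\Phi_i(w,z_{-i})-\Phi_i(z)$ and $\Delta_0=y_i^0\cdot(w-z_i)$. By (2), $|\Delta_\Phi|\le3$. With $\psi=\psi(z)$,
$$W_i(w,z_{-i})-W_i(z)=(1-\psi)\Delta_\Phi+\psi\Delta_0+(\psi_i-\psi)(\Delta_0-\Delta_\Phi).$$
Bound the first term by (4), at a cost of at most $\kappa\psi/8$. In the second, use $\Delta_0\ge\Gamma_i(w,z_i,q^e,\mathrm{id})-\kappa/4$. The third is at least $-\kappa\psi/8$. Since $\Gamma_i$ is affine in the scheme,
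$$S(w,\delta)\ge\psi\big[V_i(w,q^e)-V_i(w,q^e,\delta)-\kappa/2\big]+\mathbf 1\{\delta=\bot\}(1-\psi)\tilde t_i.\tag{5}$$
By the definition of a reserve, $S(w,\delta)\ge0$ for every $\delta\ne\bot$.

Let $c_i(z_{-i})=\min_w[W_i(w,z_{-i})-o_i(w)]$, and charge
$$\hat t_i(z)=V_i(z_i,\hat q(z))-W_i(z)+c_i(z_{-i})=\min_wS(w,\bot).$$
A truthful, obedient buyer of type $w$ receives $W_i(w,z_{-i})-c_i\ge o_i(w)$. Reporting $z_i$ and applying $\delta$ yields $S(w,\delta)$ less. The mechanism is therefore exact.

By (5) and $\tilde t_i\le2$, we have $\hat t_i\ge\tilde t_i-5\psi$. In a matching-payoff market, $o_i(w)$ is at most the payoff of the best constant deviation. Hence $V_i(w,q^e)\ge o_i(w)+\kappa$, and (5) gives $\hat t_i\ge0$. ∎

### A.4 Proof of Theorem 5

**Step 1: the weights.** Averages of bounded functions are continuous, so $\Phi$, $g$, and $b$ from Lemma 3 are continuous. Let $\lambda=1+\kappa/40$, and let $H(z,z')$ count the buyers whose types differ. Define
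$$\psi(z)=\max_{z'\in T}\lambda^{-H(z,z')}\min\{1,8b(z')/\kappa\},\qquad\psi_i(z_{-i})=\max_{z_i}\psi(z).$$
Changing one report changes $H$ by at most one, so these weights satisfy Lemma 4.

Let $\rho^*(z)=\max\{\tilde\rho(z'):H(z,z')\le k\}$. Since $\ln\lambda\ge\kappa/80$, either $k=n$ or $\lambda^{-k}\le\eta/15$. In both cases,
$$\psi\le\frac\eta{15}+\frac8\kappa\Big(4r+8\sqrt{d\rho^*/r}\Big).\tag{6}$$

**Step 2: the perturbed distribution.** Let $\mathcal P^r$ be the law of $z^r$ when $z\sim\mathcal P$. For fixed $\xi$, the map $z\mapsto z^r$ has Jacobian at least $(1-r)^{nd}$, and it moves each type by a vector in $r(T_i-T_i)$. Hence $\mathcal P^r\le e^{Nr}\mathcal P$. In particular, the two laws are within $Nr$ in total variation.

**Step 3: the regret nearby.** We claim that
$$\mathbb E\rho^*\le10^{-6}\,r\kappa^2\eta^2/d.\tag{7}$$
In case (a), this follows from $\rho^*\le\sup\rho$.

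In case (b), fix a set $S$ of $k$ buyers, and let $z'$ agree with $z$ outside $S$. The perturbed types of the buyers in $S$ are uniform on a subset of $\prod_{i\in S}T_i$ of relative volume at least $r^{dk}$. Therefore
$$\tilde\rho(z')\le r^{-dk}\,\mathbb E_\xi\,\rho(\xi_S,z^r_{-S}),$$
and the right side does not depend on $z'_S$. By Step 2 and smoothness, the law of $(\xi_S,z^r_{-S})$ is at most $e^{Nr}e^{Lk}\mathcal P$. Summing over the at most $n^k$ sets $S$,
$$\mathbb E\rho^*\le2\,(ne^Lr^{-d})^k\,\mathbb E\rho\le2r^4 .$$
This implies (7), because $N\ge2d$.

**Step 4: the loss.** By Lemma 4 and Step 2, each expected payment falls by at most $5\mathbb E\psi+2Nr$. By (6), (7), and Jensen's inequality,
$$5\mathbb E\psi+2Nr\le\frac\eta3+\frac{160r}\kappa+0.32\,\eta+2Nr<\eta .$$
By regularity, $\mathbb E\|\hat q-q\|\le\mathbb E\psi+Lnr<\eta$. Without regularity, we still have $\|\mathbb E\hat q-\mathbb Eq\|\le\mathbb E\psi+Nr<\eta$. ∎

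### A.5 Proof of Theorem 6

**Labels.** Write $[a]=\{1,\dots,a\}$, with $[0]=\emptyset$. For $i\le k$ and $R\subset[k]\setminus i$, the *label* $\ell_i(R)\in\{0,1\}^3$ records three facts:

- whether $|R|$ is odd;
- whether $R$ is an initial segment, that is, $R=[\,|R|\,]$;
- whether $R\supset[i-1]$ and $|R|=i$.

*Claim.* Let $S=[a]\cup\{c\}$ with $1\le a<c\le k$. If $S'\subset[k]$ satisfies $\ell_i(S'\setminus i)=\ell_i(S\setminus i)$ for $i=a$ and $i=c$, then $S'=S$.

Indeed, the third bit of $a$'s label forces $S'\setminus a=[a-1]\cup\{c'\}$ for some $c'>a$. By $c$'s label, $S'\setminus c$ is an initial segment whose size has the parity of $a$. If $a\notin S'$, then $S'\setminus c$ either equals $[a-1]$ or is not an initial segment. So $a\in S'$. If $c'\ne c$, then $|S'\setminus c|=a+1$. So $c'=c$, which proves the claim.

**The market.** There is one state, and $o_i=0$. A *word* consists of a flag bit and a three-bit label. Each buyer's action is a word together with a guess of the next buyer's word, in cyclic order. There are thus $256$ actions.

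For $S\subsetneq[k]$, the *code of $S$* is the word profile with all flags $1$, labels $\ell_i(S\setminus i)$ for $i\le k$, and zero labels for $i>k$. The full set $[k]$ has no code.

Let $y_i$ be buyer $i$'s label if the word profile is a code. Otherwise let $y_i=((1,1,1)+\text{label})/3$. Buyer $i$'s payoff is
$$\tfrac12\,\mathbf 1\{\text{all guesses are correct}\}+\tfrac1{12}\,z_i\cdot y_i .$$
When the recommended guesses are correct, any change of action costs at least $\frac14$.

The reserve scheme $q^e$ always recommends correct guesses. With probability $\frac12$, it draws uniformly random words. Otherwise it sets all flags to $0$ and draws independent label bits with means $\frac12+72e_{ij}$. This shifts $Y$ by $e$. Each action is recommended with probability at least $1/512$, so the market is $2^{-11}$-flexible.

**The low-regret mechanism.** Let $p=\sqrt\eta$, and let $B$ be the cube of volume $p$ at the center of $[0,1]^3$. Then $B\subset[0.4,0.6]^3$. Let $S(z)=\{i\le k:z_i\in B\}$. The mechanism charges nothing and recommends the code of $S(z)$, with correct guesses. If $S(z)=[k]$, it uses the code of $\emptyset$.

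When $|S(z)|\le k-2$, no buyer can change his own $y_i$ by misreporting, so the regret is zero. Elsewhere it is at most $1$. Expected regret is thus at most $kp^{k-1}\le(2p)^{k-1}\le\eta^{k/8}$. A type lies within $\ell_\infty$-distance $r$ of $\partial B$ with probability at most $12r$, so the mechanism is $12$-regular.

**Exact mechanisms are far away.** Fix an exact mechanism. Let $\mathrm{err}(S)$ be the probability, given $S(z)=S$, that its word profile is not the code of $S$. In particular, $\mathrm{err}([k])=1$.

Fix $i\in S$, let $\ell=\ell_i(S\setminus i)$, and fix $z_{-i}$ consistent with $S$. Let $G(w)=\mathbb E[y_i\mid\text{report }w]-\ell$. Since $\ell$ is a vertex of the cube, $\|G(w)\|_1=\mathbb E\|y_i-\ell\|_1$. Every other possible value of $y_i$ is at $\ell_1$-distance between $1$ and $3$ from $\ell$. Hence
$$\Pr[y_i\ne\ell\mid w]\le\|G(w)\|_1\le3\Pr[y_i\ne\ell\mid w].$$

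Take $z_i\in B$. Consider the vectors $h$ whose coordinates have the signs of $G(z_i)$, counting zero as positive, and have absolute values in $(\frac15,\frac25)$. The points $z_i+h$ fill a box of volume $1/125$ in $[0,1]^3\setminus B$. Adding the two truthfulness constraints gives $G(z_i)\cdot h\le G(z_i+h)\cdot h$, so $\|G(z_i)\|_1\le2\|G(z_i+h)\|_1$. Therefore
$$\Pr[y_i\ne\ell\mid z_i]\le750\int_{[0,1]^3\setminus B}\Pr[y_i\neq\ell\mid w]\,dw .$$
The code of $S\setminus i$ gives $y_i=\ell$. Averaging over $z_i$ and $z_{-i}$, we obtain
$$\Pr[y_i\ne\ell\mid S(z)=S]\le750\,\mathrm{err}(S\setminus i).$$

Now let $S=[a]\cup\{c\}$. If $y_a$ and $y_c$ both equal their target labels, the word profile is a code, and by the Claim it is the code of $S$. Thus
$$\mathrm{err}(S)\le750\big(\mathrm{err}(S\setminus a)+\mathrm{err}(S\setminus c)\big).$$
Both smaller sets are of the same form or are singletons. Starting from $[k]$, induction yields some $c$ with $\mathrm{err}(\{c\})\ge1500^{1-k}$. The distance between the two designs is then at least
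$$p(1-p)^{k-1}1500^{1-k}>p\,3000^{-k}\ge\eta .\qquad∎$$

### A.6 Proof of Theorem 7

Let $D=\sum_id_i$. We use the following result (Hörmander, 1990, Theorem 7.6.11).

> For every matrix $R$ of polynomials on $\mathbb C^D$, there is an $M$ with the following property. Let $\varphi$ be plurisubharmonic, with $|\varphi(\zeta)-\varphi(\zeta')|$ bounded over $|\zeta-\zeta'|\le1$. For every vector $u$ of entire functions, there is an entire $v$ with $Rv=Ru$ and
> $$\int|v|^2e^{-\varphi}(1+|\zeta|^2)^{-M}\le C\int|Ru|^2e^{-\varphi},$$
> where $C$ does not depend on $u$.

**Lemma 11.** *Let $\mathcal D$ be a matrix of real constant-coefficient differential operators on $\mathbb R^D$. There are $s$ and $C$ such that, for every smooth $F$ on $\mathbb R^D$, some $h\in C^2$ satisfies $\mathcal Dh=\mathcal DF$ on $T$ and $\|h\|_{C^2}\le C\|\mathcal DF\|_{C^s(T)}$.*

*Proof.* Fix an integer $a>D/2+2$, and let $\sigma$ be the support function of $T$. Let $\phi$ be a vector of test functions supported in the interior of $T$. Let $\mu=\mathcal D^{\mathsf T}\phi$, where $\mathcal D^{\mathsf T}$ is the formal adjoint, and suppose $\|\mu\|_{H^{-a}}=1$.

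Pair $\mu$ with $e^{-i\zeta\cdot z}$ times a cutoff that equals $1$ on $T$ and vanishes at distance $1/(1+|\zeta|)$ from $T$. This gives
$$|\hat\mu(\zeta)|\le C(1+|\zeta|)^ae^{\sigma(\operatorname{Im}\zeta)}.$$
Apply Hörmander's theorem to the symbol $R$ of $\mathcal D^{\mathsf T}$, with $u=\hat\phi$ and
$$\varphi=2\sigma(\operatorname{Im}\zeta)+(a+D+1)\log(1+|\zeta|^2).$$
The integral on its right side is bounded. By the mean value inequality, we obtain an entire $v$ with $Rv=\hat\mu$ and $|v(\zeta)|\le C(1+|\zeta|)^{a'}e^{\sigma(\operatorname{Im}\zeta)}$. Here $C$ and the integer $a'$ do not depend on $\phi$.

By the Paley–Wiener–Schwartz theorem, $v=\hat\nu$ for a distribution $\nu$ supported in $T$. It satisfies $\mathcal D^{\mathsf T}\nu=\mu$ and $\|\nu\|_{H^{-s}}\le C$, with $s=a'+D$.

Extend $\mathcal DF|_T$ to a function $G$ on $\mathbb R^D$ by the operator of Stein (1970, Chapter VI), which is bounded on the Sobolev spaces of all orders at once. Then $G$ is smooth, and $\|G\|_{H^s}\le C\|\mathcal DF\|_{C^s(T)}$. The difference $G-\mathcal DF$ vanishes to infinite order on $T$, so $\nu$ annihilates it. Hence
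$$|\langle F,\mu\rangle|=|\langle\mathcal DF,\nu\rangle|=|\langle G,\nu\rangle|\le C\|\mathcal DF\|_{C^s(T)} .$$

By Hahn–Banach, some $h\in H^a$ whose norm obeys this bound satisfies $\langle h,\mathcal D^{\mathsf T}\phi\rangle=\langle F,\mathcal D^{\mathsf T}\phi\rangle$ for all $\phi$. Since $H^a$ embeds in $C^2$, the lemma follows. ∎

We now prove Theorem 7. Constants may depend on the market, $\mathcal P$, and $L$. A constant strictly obedient scheme with a low enough price is exact, so we may assume that $\varepsilon$ is small.

**Step 1: averaging.** Let $\Pi$ be the orthogonal projection onto $\Lambda^\perp$. Define $\mathcal DF=\Pi(\nabla_1F_1,\dots,\nabla_nF_n)$, and take $s$ from Lemma 11. Let $r=\varepsilon^{1/(2(D+s+1))}$. In this proof, $\xi$ has a fixed smooth density $\chi$ supported in the interior of $T$. Every average has the form
$$\tilde F(z)=r^{-D}\int_TF(y)\,\chi\Big(\frac{y-(1-r)z}{r}\Big)\,dy,$$
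and so is smooth on $\mathbb R^D$.

Let $E=(\nabla_iU_i-Y_i\circ q)_i$. Apply Lemma 10 with $K=T_i$ for each $z_{-i}$, using finitely many directions $h$ that span $\mathbb R^{d_i}$. Since the density of $\mathcal P$ is bounded below, $\int_T|E|=O(\sqrt\varepsilon)$. Therefore
$$\|\tilde E\|_{C^s(T)}=O(r^{-D-s}\sqrt\varepsilon)=O(r),\qquad\tilde\rho=O(r^{-D}\varepsilon)=O(r).$$
Define $\Phi$ and $g$ as in Lemma 3. On $T$ we have $g_i=\nabla_i\Phi_i$ and $g-Y\circ\tilde q=\tilde E$. By the remark that ends Section A.2, (2)–(4) hold with $b=O(r)$ and $|g_i|_i\le2$.

**Step 2: solving the system.** Let $F_i=\Phi_i-y_i^0\cdot z_i$. Since $Y(\tilde q)-y^0\in\Lambda$, we have $\mathcal DF=\Pi\tilde E$ on $T$. Lemma 11 gives an $h$ with $\|h\|_{C^2}=O(r)$ and
$$\big(\nabla_i(\Phi_i-h_i)\big)_i\in y^0+\Lambda\quad\text{on }T.$$

**Step 3: restoring convexity.** Let $\Lambda_i$ be the image of $\Lambda$ in the $i$th block, and let $\Pi_i$ be the orthogonal projection onto it. The Hessian of $\Phi_i-h_i$ in $z_i$ is symmetric, has range in $\Lambda_i$, and is at least $-C'rI$ for some constant $C'$. It is therefore at least $-C'r\Pi_i$.

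Choose linear maps $B^j:\Lambda_j\to\Lambda$ whose $j$th block is the identity, and let
$$\Psi_i(z)=\tfrac12\|\Pi_iz_i\|_2^2+z_i\cdot\sum_{j\ne i}(B^j\Pi_jz_j)_i .$$
Then $(\nabla_i\Psi_i)_i=\sum_jB^j\Pi_jz_j\in\Lambda$, and $\Psi_i$ has Hessian $\Pi_i$ in $z_i$. So the functions $\Phi'_i=\Phi_i-h_i+C'r\Psi_i$ are convex in $z_i$, and their profile of gradients lies in $y^0+\Lambda$. They differ from $\Phi_i$ by $O(r)$ in $C^1(T)$. Hence they satisfy (2)–(4) with a constant $b=O(r)$.

**Step 4: the loss.** Apply Lemma 4 with constant weights $\psi_i=\psi=O(r)$. Since $\chi$ is bounded, regularity gives $\mathbb E\|\tilde q-q\|=O(r)$. The density of $\mathcal P$ has bounded variation, so its image under $z\mapsto z^r$ is within $O(r)$ of it in $L^1$. Thus $\mathbb E\tilde t_i\ge\mathbb Et_i-O(r)$, and we have an $O(r)$-repair. ∎

### A.7 Proof of Theorem 8

Pass to a subsequence $(q^j,t^j)$ with weak-∗ limit $(q,t)$. The regrets $\rho^j$ are bounded and the density is positive almost everywhere, so $\int_T\rho^j\,dz\to0$.

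Replacing a true type $z_i$ by $z_i^r$ changes each payoff, and the outside option, by at most $2r$. At the profile $z^r$, compare truthful play with opting out, or with reporting $w^r$ and applying $\delta$. Averaging over $\xi$ shows that the mechanism $(\tilde q^j,\tilde t^j)$ has regret at most $\tilde\rho^j(z)+4r$ at every $z$.

For fixed $r$ and $z$, we have $\tilde\rho^j(z)\to0$, and the averages converge to those of $(q,t)$. So the $r$-average of $(q,t)$ has worst-case regret at most $4r$.

Let $r\to0$ along a sequence. By Tychonoff's theorem, these averages have a cluster point in the topology of pointwise convergence. Each IC or IR inequality is a closed condition on at most two profiles, so the cluster point satisfies all of them. By the Lebesgue differentiation theorem, it equals $(q,t)$ almost everywhere, and so it is Lebesgue measurable. Revenues converge because the density is integrable. ∎

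### A.8 Proof of Theorem 9

**Step 1: influence.** Let $x_j(z)\in[0,1]^m$ list the probabilities that buyer $j$ is recommended the correct action in each state. Let
$$c_i(z_i)=\bar\alpha\sum_{j\ne i}\mathbb E[x_j\mid z_i],\qquad\bar c_i=\mathbb Ec_i .$$
Fix $j$. By independence, the variables $\mathbb E[x_j\mid z_i]-\mathbb Ex_j$ are the projections of $x_j-\mathbb Ex_j$ onto mutually orthogonal subspaces. Their squared $L^2$-norms sum to at most $m/4$. By Cauchy–Schwarz,
$$\frac1n\sum_i\mathbb E\|c_i-\bar c_i\|_2^2\le\frac{\alpha^2m}{4(n-1)}.\tag{8}$$

**Step 2: one buyer at a time.** Consider the one-buyer market for $i$ in which the externality vector is frozen at $\bar c_i$ and the outside option is $o_i$. By Section A.1 with $A=I$, it is flexible with $\kappa=\beta\gamma/(4(1+\alpha))$.

Take buyer $i$'s interim experiment, interim payment, and best interim utility from the given mechanism. In the one-buyer market they satisfy (1), with
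$$\rho_i=\text{interim regret}+\frac{2\|c_i-\bar c_i\|_\infty}{1+\alpha}\le6 .$$
The proofs of Lemma 3 and Theorem 5 use only three facts about $U$ and $\rho$: inequality (1), the bound $\rho\le16$, and that $U$ is a supremum of affine functions with slopes of norm at most $2$. All three hold here.

Let $\eta_i=C(\mathbb E\rho_i+n^{-1/2})^{1/(d+4)}$, for a large enough $C$. Case (b) with one buyer gives an exact menu that loses at most $\eta_i$ in revenue and satisfies $\|\mathbb E\hat x_i-\mathbb Ex_i\|_\infty\le\eta_i$. Its prices are nonnegative, by the argument that ends Section A.3. If $\eta_i\ge2$, free full information has the same properties. By (8) and Jensen's inequality, the average of the $\eta_i$ is $O((\varepsilon+n^{-1/2})^{1/(d+4)})$.

**Step 3: combining the menus.** Offer the menus side by side. The realized externality vector $\hat c_i=\bar\alpha\sum_{j\ne i}\hat x_j(z_j)$ depends on neither buyer $i$'s report nor his action. No double deviation is therefore profitable at any profile.

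Rebate to buyer $i$ the smaller of $\|\hat c_i-\bar c_i\|_\infty$ and the infimum of his prices. In the first case, his utility is at least that in the one-buyer market. In the second, he can participate at an arbitrarily small net price and play his best constant action. Either way, *ex post* IR holds and his net payment is nonnegative.

By independence, the expected rebate is at most
$$\bar\alpha\sum_{j\neq i}\eta_j+\alpha\sqrt{\frac{m}{4(n-1)}}.$$
Averaging over buyers gives the stated bound. ∎
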